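\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{myproof}{\par\noindent\textit{Proof.} }{\hfill$\square$\medskip}
\newenvironment{remark}{\par\medskip\noindent\textit{Remark.} }{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\tr}[1]{\mathrm{tr}\{#1\}}
\newcommand{\sym}[1]{\mathrm{sym}\{#1\}}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}
\newcommand{\one}{\underline{1}}
\newcommand{\po}{\underline{p}_o}
\newcommand{\vp}{\underline{p}}
\newcommand{\vb}{\underline{b}}
\newcommand{\vq}{\underline{q}}
\newcommand{\vr}{\underline{r}}
\newcommand{\vy}{\underline{y}}
\newcommand{\ve}{\underline{e}}
\newcommand{\rz}{\pmb{z}}
\newcommand{\hz}{\hat{\pmb{z}}}
\newcommand{\PS}{$\mathcal{P}_S$}
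\newcommand{\PR}{$\mathcal{P}_R$}

\begin{document}

\title{Finite-State Quadratic Bayesian Persuasion: A Short Proof of the Completely Positive Formulation and Its Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Bayesian persuasion over a finite state space, with a receiver who minimizes mean-square error and a sender whose cost is a quadratic form in the state and the estimate. Sayin and Ba\c{s}ar have shown that the sender's problem is a linear optimization problem over the completely positive cone, and that its copositive dual has the same value. We give a short proof of both statements. The equivalence follows because taking row sums inverts the map that sends a signal to its contribution to the second moment of the posterior belief. Strong duality follows by differentiating the cost of one fixed optimal rule with respect to the prior, along a perturbation of the kind used by Kramkov, Xu, and S\^irbu. The proof needs neither the splitting lemma nor any separation or duality theorem. We also show that the dual solution is unique and solves a linear system determined by any primal solution.
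\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent who controls what another agent observes can steer the latter's decisions, even when the rule generating the observations is public. Kamenica and Gentzkow have formalized this as Bayesian persuasion in \cite{KG}. In estimation and control the costs are often quadratic. The receiver then responds with a conditional mean, and the sender's cost is in general a non-convex function of the signaling rule.

In \cite{SB}, Sayin and Ba\c{s}ar have shown that this problem has an exact conic formulation when the state space is finite. The second-moment matrices of posterior beliefs that the sender can induce are precisely the completely positive matrices\footnote{A matrix is completely positive if it is a finite sum of matrices $\vb\,\vb'$ with $\vb\in\R^n_+$. A symmetric matrix $S$ is copositive if $\vb'S\vb\geq0$ whenever $\vb\in\R^n_+$.} whose row sums equal the prior. Moreover, the resulting program has no gap to its copositive dual. They obtain the first statement by matching two matrix factorizations. They obtain the second from the conic strong duality theorem and a description of the interior of the cone.

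Later works offer other routes. In \cite[Theorem 3]{DS}, Doval and Smolin arrive at completely positive matrices within the belief-based approach, which rests on the splitting lemma \cite{AM,KG}. In \cite{DK}, Dworczak and Kolotilin obtain dual solutions of general persuasion problems as supergradients of a concave closure. In \cite{KX,KS}, Kramkov and Xu, and Kramkov and S\^irbu, study quadratic problems of the same type under the name of backward martingale transport. They derive a first-order condition by perturbing an optimal plan, and arrive at a dual problem over maximal monotone sets.

Our goal is a proof of the main result of \cite{SB}, namely Proposition~1, Corollary~1, and Proposition~2 there, that takes fewer steps and fewer tools. We base everything on the map $M(\vq)=\vq\,\vq'/(\one'\vq)$ and the two identities
\[
M(\vq)\one=\vq,\qquad M(\vb\,\vb'\one)=\vb\,\vb'.
\]
Each identity gives one direction of the equivalence. The first also gives an exactly feasible perturbation of an optimal matrix, and a single derivative along it proves strong duality. Beyond elementary analysis, we use only Carath\'eodory's theorem, to see that a minimizer exists.

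The results, including the formula for the signaling rule, belong to \cite{SB}. The perturbation is a finite-state version of the one in \cite[Lemma 2.9]{KX} and \cite[Lemma 2.9]{KS}. Our contribution is the shortened derivation, which invokes no result from these papers.

Section~\ref{sec:problem} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:others} compares the proof with earlier ones. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The Appendices contain the proofs of the two propositions and of the formula for the dual solution.

{\em Notation.} Random variables are bold, vectors in $\R^n$ are underlined, and a prime denotes transposition. The all-ones vector is $\one$, and $\ve_i$ is the $i$th unit vector. We write $\sym{A}:=(A+A')/2$. The cones of completely positive and copositive matrices, $\CP^n$ and $\COP^n$, are regarded as subsets of the space $\mathbb{S}^n$ of symmetric matrices.

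\section{Problem Formulation}\label{sec:problem}

A state $\rz$ takes the values $z_1,\ldots,z_n\in\R^m$ with positive probabilities $p_o(z_1),\ldots,p_o(z_n)$, which form the vector $\po$. A sender (\PS) commits to a signaling rule $\pi$. It consists of a finite signal set of his choice and a distribution $\pi(\cdot|z_j)$ on that set for each $j$.\footnote{Infinite signal sets change nothing; see the remark after Corollary~\ref{cor:main}.} Let $\Pi$ be the set of these rules. A receiver (\PR) knows $\pi$, observes the signal $\pmb{s}$, and picks an estimate $\hz\in\R^m$ to minimize $\E{\|\rz-\hz\|^2}$. Her response is therefore $\hz=\E{\rz|\pmb{s}}$. Anticipating it, \PS\ minimizes
\begin{equation}
c_S(\pi)=\mathbb{E}\left\{\begin{bmatrix}\rz\\ \hz\end{bmatrix}'
\begin{bmatrix}Q_{zz}&Q_{z\hat z}\\ Q_{\hat zz}&Q_{\hat z\hat z}\end{bmatrix}
\begin{bmatrix}\rz\\ \hz\end{bmatrix}\right\}
\end{equation}
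over $\Pi$. The four blocks are arbitrary real $m\times m$ matrices.

\section{Main Result}\label{sec:main}

We first write the cost of \PS\ through the map $M$. We then state the equivalence and the duality, and finally give a formula for the dual solution.

\subsection{Optimization Problem Faced by \PS}

Let $p(s)$ be the probability of signal $s$. When $p(s)>0$, let $\vp_s$ be the posterior distribution of the state given $s$. The estimate is then $Z\vp_s$, where $Z:=[z_1\ \cdots\ z_n]$. Put
\[
V:=Q_{z\hat z}+Q_{\hat zz}+Q_{\hat z\hat z},\qquad \bar V:=Z'VZ.
\]
Conditioning on the signal gives $\E{\rz\hz'}=\E{\hz\hz'}=Z\Xi_\pi Z'$, where
\begin{equation}
\Xi_\pi:=\sum_{s:\,p(s)>0}p(s)\,\vp_s\vp_s'.
\end{equation}
Hence
\begin{equation}\label{eq:cost}
c_S(\pi)=\E{\rz'Q_{zz}\rz}+\tr{\Xi_\pi\bar V},
\end{equation}
and only the last term depends on $\pi$.

We record a rule by its joint probabilities. Let $\vq_s\in\R^n$ have the entries $\pi(s|z_j)p_o(z_j)$. Since the prior is positive, an array $\pi$ is a signaling rule if, and only if,
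\begin{equation}\label{eq:rule}
\vq_s\in\R^n_+\ \text{ for all } s,\qquad \sum_s\vq_s=\po.
\end{equation}
Define $M:\R^n_+\to\CP^n$ by $M(\underline 0):=O$ and
\begin{equation}
M(\vq):=\frac{\vq\,\vq'}{\one'\vq}\quad\text{for }\vq\neq\underline 0.
\end{equation}
Since $p(s)=\one'\vq_s$ and $\vp_s=\vq_s/p(s)$, we have
\begin{equation}\label{eq:Xi}
\Xi_\pi=\sum_sM(\vq_s).
\end{equation}

\subsection{An Equivalent Linear Optimization Problem}

The following proposition identifies the matrices that \PS\ can induce.

\begin{proposition}[{\cite[Proposition 1]{SB}}]\label{prop:main}
We have
\begin{equation}\label{eq:set}
\{\Xi_\pi:\pi\in\Pi\}=\{\Xi\in\CP^n:\Xi\one=\po\}.
\end{equation}
More precisely, let $\Xi=\sum_{s=1}^k\vb_s\vb_s'$ with $\vb_s\in\R^n_+$ and $\Xi\one=\po$, and let $b_{s,j}$ be the $j$th entry of $\vb_s$. Then
\begin{equation}\label{eq:signal}
\pi(s|z_j)=\frac{(\vb_s'\one)\,b_{s,j}}{p_o(z_j)},\qquad s=1,\ldots,k,
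\end{equation}
is a signaling rule, and $\Xi_\pi=\Xi$.
\end{proposition}

\begin{myproof}
See Appendix~\ref{app:main}.
\end{myproof}

\begin{corollary}[{\cite[Corollary 1]{SB}}]\label{cor:main}
The minimum of $\tr{\E{\hz\hz'}V}$ over $\pi\in\Pi$ equals
\begin{equation}\label{eq:P}\tag{P}
\min_{\Xi\in\CP^n}\ \tr{\Xi\bar V}\quad\text{s.t.}\quad\Xi\one=\po.
\end{equation}
Both minima are attained, and \eqref{eq:signal} turns any nonnegative factorization of a solution of \eqref{eq:P} into an optimal rule.
\end{corollary}

\begin{myproof}
By Proposition~\ref{prop:main}, only attainment in \eqref{eq:P} remains. Carath\'eodory's theorem \cite[Section 17]{Rock} says that a nonnegative combination of vectors in $\R^N$ is a nonnegative combination of at most $N$ of them. Thus
\[
\mathcal{K}:=\{\Xi\in\CP^n:\one'\Xi\one=1\}
\]
is the image under $B\mapsto BB'$ of the set of nonnegative $n\times n^2$ matrices with $\one'BB'\one=1$. That set is closed, and it is bounded because $\tr{BB'}\leq\one'BB'\one$. So $\mathcal K$ is compact. The feasible set of \eqref{eq:P} is a closed subset of $\mathcal K$ containing $\po\po'$, so the minimum is attained.
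\end{myproof}

\begin{remark}
Suppose that the signal lies in an arbitrary measurable space, and let $\pmb{p}$ be the random posterior. Then $\pmb{p}\pmb{p}'$ takes values in the compact convex set $\mathcal K$. Its mean $\Xi_\pi$ therefore lies in $\mathcal K$, and $\Xi_\pi\one=\E{\pmb p}=\po$. Admitting such rules leaves \eqref{eq:set} and Corollary~\ref{cor:main} unchanged.
\end{remark}

Next, consider the copositive program
\begin{equation}\label{eq:D}\tag{D}
\max_{\vy\in\R^n}\ \po'\vy\quad\text{s.t.}\quad
S(\vy):=\sym{\bar V-\one\,\vy'}\in\COP^n.
\end{equation}
In \cite{SB} the constraint is written as $\one\,\vy'+S=\bar V$ with $S$ copositive. This must be read as an equality of quadratic forms, as Section~\ref{sec:example} shows, and \eqref{eq:D} spells out that reading.

\begin{proposition}[{\cite[Proposition 2]{SB}}]\label{prop:dual}
Problem \eqref{eq:D} is the dual of \eqref{eq:P} for the trace inner product. The two problems have the same finite value, and both attain it. Moreover, \eqref{eq:P} has a feasible point in the interior of $\CP^n$.
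\end{proposition}

\begin{myproof}
See Appendix~\ref{app:dual}.
\end{myproof}

\subsection{A Formula for the Dual Solution}

The proof of Proposition~\ref{prop:dual} builds a dual solution from an optimal rule. The following supplement recovers it from the optimal matrix alone, without a factorization.

\begin{corollary}\label{cor:formula}
Problem \eqref{eq:D} has exactly one solution. For any solution $\Xi$ of \eqref{eq:P}, it is
\begin{equation}\label{eq:formula}
\vy=\big(\Xi+\diag{\po}\big)^{-1}\underline d,
\end{equation}
where $\underline d$ is the vector of diagonal entries of $(\bar V+\bar V')\Xi$.
\end{corollary}

\begin{myproof}
See Appendix~\ref{app:formula}.
\end{myproof}

A related uniqueness result for the dual over monotone sets is \cite[Theorem 3.5]{KS}.

\section{Other Proofs of the Equivalence and the Duality}\label{sec:others}

We now point out which steps of the earlier arguments are avoided. The works \cite{DS,DK,KX,KS} treat settings that are broader in several respects, and the comparison concerns only their use for the theorem at hand.

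\subsection{A Proof Based on Conic Duality}

In \cite[Appendix A]{SB}, the authors factor $\Xi_\pi$ using square roots of the signal probabilities and equate this factor with a given one. They solve the resulting nonlinear equations for $\pi$, and verify in a separate calculation that the solution is stochastic. We reach the same rule by taking the row sums of each term $\vb_s\vb_s'$. Stochasticity is then literally the constraint $\Xi\one=\po$. The original argument is also elementary, so the gain in this part is one of length and transparency.

For the duality, the gain is also in the tools. The proof in \cite[Appendix B]{SB} finds a strictly feasible point through Dickinson's characterization of the interior of $\CP^n$, and then applies the conic strong duality theorem. We use neither result, and we exhibit an interior point only because the statement includes one.

\subsection{A Proof Based on Bayes Plausibility}

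In the belief-based approach of \cite{KG,DS}, one normalizes each $\vb_s$ to a belief with weight $(\one'\vb_s)^2$. One then checks that the weights sum to one and that the beliefs average to the prior, and obtains a rule from the splitting lemma. In the variables \eqref{eq:rule} nothing has to be normalized, and the vectors $\vq_s$ already are the rule.

The corresponding duality argument \cite[Theorem 2]{DK} identifies the optimal value, as a function of the prior, with an envelope. It then takes a supporting hyperplane of the envelope, whose existence is shown there to be equivalent to strong duality. For finite state spaces, the supporting hyperplane theorem supplies it. We replace the envelope by the cost of one fixed rule. This is an explicit rational function of the prior, so an ordinary gradient suffices.

\subsection{A Proof Based on Backward Martingale Transport}

The closest precedent for Appendix~\ref{app:dual} is \cite[Lemmas 2.9 and 2.10]{KS}, which treats square-integrable priors and nondegenerate quadratic forms. There, a small amount of probability is diverted from an optimal plan and pooled. The new conditional means are computed and the cost is expanded to first order. The resulting inequality is converted into a dual solution through a minimality property of Fitzpatrick functions.

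We keep the diversion and drop the other steps. Its feasibility follows from $M(\vq)\one=\vq$. The gradient never has to be computed, because homogeneity gives its objective value. Finally, the first-order inequality is itself the constraint of \eqref{eq:D}.

\section{An Illustrative Example}\label{sec:example}

Consider Scenario I of \cite{SB} with the deception cost. The states are $z_1=[-1\ \ {-1}]'$ and $z_2=[1\ \ {-1}]'$, and
\[
\po=\begin{bmatrix}0.3\\0.7\end{bmatrix},\quad
V=\begin{bmatrix}1&-1\\-1&0\end{bmatrix},\quad
\bar V=\begin{bmatrix}-1&-1\\-1&3\end{bmatrix}.
\]
For the uninformative rule, the function $g$ in \eqref{eq:g} below is $g(\vr)=\vr'\bar V\vr/(\one'\vr)$. We find $g(\po)=0.96$ and
\[
\vy=\nabla g(\po)=\begin{bmatrix}-2.96\\2.64\end{bmatrix},\quad
S(\vy)=\begin{bmatrix}1.4\\-0.6\end{bmatrix}\begin{bmatrix}1.4\\-0.6\end{bmatrix}'.
\]
Thus $S(\vy)$ is copositive and $\po'\vy=0.96$. This certifies that the uninformative rule is optimal, in agreement with \cite{SB}.

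The example also explains the symmetrization in \eqref{eq:D}. If $\bar V-\one\,\vy'$ itself had to be symmetric and copositive, we would need $y_1=y_2\leq-1$, and the dual value would be at most $-1$.

\section{Concluding Remarks}\label{sec:conclusion}

For finite state spaces, the completely positive formulation of quadratic persuasion comes down to one fact: a matrix $\vb\,\vb'$ with $\vb\in\R^n_+$ is recovered from its row sums by the map $M$. The dual solution is the gradient, with respect to the prior, of the cost of any fixed optimal rule. These observations shorten the proof, but they do not make the programs easier to solve. It would be interesting to see whether \eqref{eq:formula}, applied to near-optimal matrices, can guide the polyhedral approximations used in \cite{SB}.

\appendices

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

For all $\vq,\vb\in\R^n_+$, we have
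\begin{align}
M(\vq)\one&=\vq,\label{eq:I1}\\
M(\vb\,\vb'\one)&=\vb\,\vb'.\label{eq:I2}
\end{align}
Both are trivial for the zero vector. Otherwise, the left-hand sides are $\vq\,(\vq'\one)/(\one'\vq)$ and $(\vb'\one)^2\,\vb\,\vb'/(\vb'\one)^2$, respectively.

Let $\pi\in\Pi$. By \eqref{eq:Xi}, $\Xi_\pi\in\CP^n$. By \eqref{eq:I1}, $\Xi_\pi\one=\sum_s\vq_s=\po$.

Conversely, the array \eqref{eq:signal} has $\vq_s=\vb_s\vb_s'\one$. These vectors are nonnegative and sum to $\Xi\one=\po$, so $\pi$ is a rule by \eqref{eq:rule}. By \eqref{eq:Xi} and \eqref{eq:I2}, $\Xi_\pi=\sum_s\vb_s\vb_s'=\Xi$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:dual}}\label{app:dual}

{\bf Part $i)$ Dual Problem.} For symmetric $\Xi$, the Lagrangian of \eqref{eq:P} is
\begin{equation}\label{eq:lag}
\tr{\Xi\bar V}+\vy'(\po-\Xi\one)=\po'\vy+\tr{\Xi S(\vy)}.
\end{equation}
Since $\tr{\vb\,\vb'S(\vy)}=\vb'S(\vy)\vb$, its infimum over $\CP^n$ is $\po'\vy$ if $S(\vy)$ is copositive, and $-\infty$ otherwise. So \eqref{eq:D} is the dual of \eqref{eq:P}, and its value is at most the value $v$ of \eqref{eq:P}.

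{\bf Part $ii)$ Strong Duality.} By Corollary~\ref{cor:main}, $v$ is finite and is attained by a rule $\pi\in\Pi$. Let $D_s:=\diag{\pi(s|z_1),\ldots,\pi(s|z_n)}$, so that $\sum_sD_s=I$. For vectors $\vr$ with positive entries, define
\begin{equation}\label{eq:g}
g(\vr):=\sum_s\tr{M(D_s\vr)\bar V}.
\end{equation}
Terms with $D_s=O$ vanish. Every other term is a quadratic form divided by a positive linear form. So $g$ is differentiable, and $g(\lambda\po)=\lambda g(\po)=\lambda v$ for $\lambda>0$. Put $\vy:=\nabla g(\po)$. Differentiating at $\lambda=1$ gives
\begin{equation}\label{eq:euler}
\po'\vy=v.
\end{equation}

Fix $\vb\in\R^n_+$. For small $t\geq0$, the vector $\vr_t:=\po-t\,\vb\,\vb'\one$ has positive entries. The matrix
\[
\sum_sM(D_s\vr_t)+t\,\vb\,\vb'
\]
is completely positive, and by \eqref{eq:I1} its row sums are $\vr_t+t\,\vb\,\vb'\one=\po$. It is therefore feasible for \eqref{eq:P}, so
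\[
g(\vr_t)+t\,\vb'\bar V\vb\geq v,
\]
with equality at $t=0$. Taking the right derivative at $t=0$ gives
\[
0\leq\vb'\bar V\vb-(\vy'\vb)(\vb'\one)=\vb'S(\vy)\vb.
\]
Hence $\vy$ is feasible for \eqref{eq:D}. By \eqref{eq:euler} and Part $i)$, it is optimal and has value $v$.

{\bf Part $iii)$ Interior Point.} Let $\delta:=\min_jp_o(z_j)/(2n)$. The matrix with off-diagonal entries $\delta$ and diagonal entries $p_o(z_j)-(n-1)\delta$ has row sums $\po$. It has positive entries and is strictly diagonally dominant, and the same holds for every $X\in\mathbb S^n$ close to it. Every such $X$ is completely positive, by the standard decomposition \cite{Kay}
\begin{align*}
X={}&\sum_{i<j}X_{ij}(\ve_i+\ve_j)(\ve_i+\ve_j)'\\
&+\sum_i\Big(X_{ii}-\sum_{j\neq i}X_{ij}\Big)\ve_i\ve_i'.
\end{align*}
So the matrix is feasible and lies in the interior of $\CP^n$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:formula}}\label{app:formula}

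Let $\Xi=\sum_s\vb_s\vb_s'$, with $\vb_s\in\R^n_+$, solve \eqref{eq:P}. Let $\vy$ solve \eqref{eq:D}, and write $S=S(\vy)$. By \eqref{eq:lag} and Proposition~\ref{prop:dual}, $\sum_s\vb_s'S\vb_s=0$. Since $S$ is copositive, each $\vb_s$ minimizes $\vb'S\vb$ over $\R^n_+$. Hence $(S\vb_s)_j=0$ whenever $b_{s,j}>0$, and so
\[
(S\Xi)_{jj}=\sum_s(S\vb_s)_j\,b_{s,j}=0\quad\text{for all } j.
\]
Taking diagonals in
\[
2S\Xi=(\bar V+\bar V')\Xi-\one\,(\Xi\vy)'-\vy\,\po'
\]
now gives $(\Xi+\diag{\po})\vy=\underline d$. The matrix on the left is positive definite, which proves both \eqref{eq:formula} and uniqueness. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{KG}
E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, no.~6, pp.~2590--2615, 2011.

\bibitem{SB}
M.~O. Sayin and T.~Ba\c{s}ar, ``Bayesian persuasion with state-dependent quadratic cost measures,'' arXiv:1907.09070.

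\bibitem{DS}
L.~Doval and A.~Smolin, ``Persuasion and welfare,'' arXiv:2109.03061, version of September 2023.

\bibitem{AM}
R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{DK}
P.~Dworczak and A.~Kolotilin, ``The persuasion duality,'' arXiv:1910.11392, version of October 2019.

\bibitem{KX}
D.~Kramkov and Y.~Xu, ``An optimal transport problem with backward martingale constraints motivated by insider trading,'' arXiv:1906.03309.

\bibitem{KS}
D.~Kramkov and M.~S\^irbu, ``Backward martingale transport and Fitzpatrick functions in pseudo-Euclidean spaces,'' arXiv:2209.04664, version of December 2023.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Kay}
M.~Kaykobad, ``On nonnegative factorization of matrices,'' \emph{Linear Algebra and its Applications}, vol.~96, pp.~27--33, 1987.

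\end{thebibliography}

\end{document}
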